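# Learning to Avoid Nonsense with Curriculum: Oracle-Efficient Generation under Partial Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model fitted to valid examples can still produce nonsense. Hanneke, Kalai, Kamath and Tzamos (2018) let the learner query a validity checker, and gave an oracle-efficient algorithm that competes with the best perfectly valid model in a class. If the benchmark may be invalid with probability $\alpha>0$, their algorithm has to enumerate the class. They asked whether an optimization oracle suffices for this *partial validity* problem. We show that it does, for every bounded monotone loss. The oracle minimizes training loss subject to one linear constraint on negative examples. If it also accepts a cap on each example's loss, then $\widetilde O\big(\log N/(\varepsilon(\eta+\alpha\varepsilon))\big)$ queries give excess loss $\varepsilon$ and excess invalidity $\eta$ over a class of $N$ models. This improves the earlier inefficient bound of roughly $\log^2N/(\varepsilon\eta)^3$, and we prove that it is optimal up to logarithmic factors. Our method adapts the autocurriculum of Rajaraman et al. (2026): a cheap check finds where an ensemble falls short, and boosting repairs it there.

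## 1 Introduction

Training on positive examples rewards a model for covering the data, but says little about where the rest of its mass goes. Hanneke et al. (2018) address this with an *invalidity oracle*, such as a compiler or a human judge. The learner may consult it during training. It must then output a sampler that has low loss and rarely produces invalid points, without further checks.

Their efficient algorithm competes with models that never produce an invalid point. Many classes contain no such model. For instance, a language model with softmax outputs gives every string positive probability. For these classes the meaningful benchmark is the best model of invalidity at most $\alpha$. Hanneke et al. solve this version for convex losses by maintaining an explicit list of surviving models. They call it "an important open question" whether there is an efficient algorithm given an optimization oracle.

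The difficulty is one of coverage. When $\alpha=0$, one invalid point rules out every model that can generate it. When $\alpha>0$, the learner has to measure how much invalid mass each model has, and no reference distribution need cover all the models.

In a different setting, Rajaraman et al. (2026) reduce the cost of training reasoning models by *autocurriculum*. A cheap check locates the failures of the current ensemble, a new member is trained on them, and each member needs expensive supervision only at coarse accuracy. This suggests two questions.

> *Can a generative learner use a curriculum to build the coverage it needs?*
> *How many validity queries does it then have to make?*

### 1.1 Contributions

We scale the loss to $[0,1]$. Let $\varepsilon$ be the allowed excess loss, let $\eta$ be the allowed excess invalidity, and put $\Delta=\eta+\alpha\varepsilon$.

**Section 3: Oracle-efficient learning.** We answer the open question affirmatively. Our algorithm, AutoFilter, makes $\widetilde O(1/\varepsilon)$ oracle calls. Its oracle is that of Hanneke et al., with "no mass on the negative examples" relaxed to a weighted budget. We show that some relaxation is necessary. The loss need not be convex.

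**Section 4: Near-optimal query complexity.** If the oracle can cap the loss of each example, then $\widetilde O(\log N/(\varepsilon\Delta))$ validity queries suffice. A nearly matching lower bound holds even for computationally unbounded learners. In particular, the cost is at most linear in $1/\eta$, and for $\alpha>0$ we may take $\eta=0$.

| Result | Benchmark | Loss | Access to the class | Validity queries |
|---|---|---|---|---|
| Hanneke et al. | $\alpha=0$ | monotone | zero-budget oracle | $\log N/(\varepsilon^2\eta)$ |
| Hanneke et al. | any $\alpha$ | convex | enumeration | $\log^2N/(\varepsilon^3\eta^3)$ |
| **Theorem 1** | any $\alpha$ | monotone | budget oracle | $\log N/(\varepsilon^2\Delta)$ |
| **Theorem 2** | any $\alpha$ | monotone | budget oracle with caps | $\log N/(\varepsilon\Delta)$ |
| **Theorem 3** (lower bound) | $\alpha\le1/4$ | a convex loss | unrestricted | $\log N/(\varepsilon\Delta)$ |

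*Table 1. Query complexity for $N$ models, with lower-order logarithmic factors suppressed.*

### 1.2 Organization

Section 2 defines the problem and the oracles. Section 3 gives the efficient algorithm, and Section 4 determines the query complexity. Section 5 discusses limitations. Appendix A covers related work, and Appendices B and C contain all proofs.

## 2 Preliminaries

**Basic notation.** Logarithms are natural unless marked otherwise, and $(a)_+=\max(a,0)$. The notation $\widetilde O$ hides factors polylogarithmic in $1/\varepsilon$ and $1/\delta$ only.

**Generative models.** Let $\mathcal X\subseteq\{0,1\}^b$, and let $\mathcal Q$ be a class of at most $N$ distributions on $\mathcal X$, where $N\ge2$. The learner draws samples from an unknown distribution $p$, which need not belong to $\mathcal Q$.

**Loss and validity.** The learner can query an unknown function $\mathrm{Inv}:\mathcal X\to[0,1]$ that vanishes on the support of $p$. It knows one point $x^\circ$ with $\mathrm{Inv}(x^\circ)=0$; any sample from $p$ will do.

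The loss is a known nonincreasing function $L:[0,1]\to[0,1]$, extended by $L(u)=L(1)$ for $u>1$. In the notation of Hanneke et al., whose loss has range $[0,M]$, our parameters are $\varepsilon=\varepsilon_1/M$ and $\eta=\varepsilon_2$.

For $f:\mathcal X\to[0,1]$ of total mass at most one, define
$$
\mathrm{Loss}(f)=\mathbb E_{x\sim p}\,L(f(x)),\qquad \mathrm{Inv}(f)=\sum_x f(x)\,\mathrm{Inv}(x).
$$
The *completion* of $f$ is the distribution that puts the missing mass on $x^\circ$. Completion preserves invalidity and does not increase loss.

**Problem 1 (Partial validity; Hanneke et al., 2018).** The learner is given $\varepsilon,\delta\in(0,1/2]$ and $\alpha,\eta\in[0,1]$ with $\Delta=\eta+\alpha\varepsilon>0$. It is promised that some model in $\mathcal Q$ has invalidity at most $\alpha$. Let $q^\star$ minimize the loss among such models. With probability at least $1-\delta$, the learner must output a distribution $\widehat q$, not necessarily in $\mathcal Q$, with
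$$
\mathrm{Loss}(\widehat q)\le \mathrm{Loss}(q^\star)+\varepsilon,\qquad \mathrm{Inv}(\widehat q)\le\alpha+\eta .
$$

**Definition 1 (Optimization oracles).** The *budget oracle* receives positive examples $x_i$, negative examples $z_j$ with weights $w_j\ge0$, and a budget $\beta\ge0$. It returns a solution of
$$
\min_{q\in\mathcal Q}\ \sum_i L(q(x_i))\quad\text{subject to}\quad\sum_j w_j\,q(z_j)\le\beta ,
$$
or reports infeasibility. The *zero-budget oracle* is the case $\beta=0$. The *budget oracle with caps* also receives numbers $c_i\in[0,1]$ and uses the objective $\sum_i\min\{L(q(x_i)),c_i\}$.

The zero-budget oracle is the one used by Hanneke et al.

**Computational model.** We charge unit cost for an oracle call, for sampling from a returned model $q$, and for evaluating $q(x)$ or $L$. Real arithmetic, including $\exp$, $\log$ and uniform random numbers, also has unit cost. An algorithm is *oracle-efficient* if both it and its output sampler run in time $\mathrm{poly}(1/\varepsilon,1/\Delta,\log N,\log(1/\delta),b)$.

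## 3 Partial Validity: Learning with an Optimization Oracle

We first recall what is known, then introduce the filter on which our algorithm rests, and then state the main result.

### 3.1 Prior Work: Full Validity and Enumeration

**Proposition 1 (Hanneke et al., 2018).** *For $\delta=1/4$ and $\eta>0$, Problem 1 can be solved with $O(\log N/\varepsilon^2)$ samples in the following cases.*

1. *If $\alpha=0$, then $O(\log N/(\varepsilon^2\eta))$ queries and $O(1/\varepsilon)$ calls to the zero-budget oracle suffice.*
2. *If $L$ is convex, then $O\big(\frac{\log^2N}{\varepsilon^3\eta^3}\log\frac{\log N}{\varepsilon\eta}\big)$ queries suffice for an algorithm that enumerates $\mathcal Q$.*

The oracle in the first part cannot handle $\alpha>0$, because its constraint sees only supports.

**Proposition 2 (A zero budget does not suffice).** *Let $0<\alpha\le1/8$, $\varepsilon=\eta=1/8$ and $\delta=1/4$. For every $T$ there are a domain and a convex loss for which the following holds. No learner that makes at most $T$ draws and queries, and accesses the class only through a zero-budget oracle with arbitrary tie-breaking, solves Problem 1 for all classes of two models. The number of oracle calls is unrestricted.*

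*Proof.* See Appendix B.4.

### 3.2 Building Coverage: Filtering by an Ensemble

Given an ensemble $q_1,\dots,q_t$, call $S(x)=\sum_{s\le t}q_s(x)$ the *rank* of $x$. It plays the role of the vote count in Rajaraman et al. (2026). We filter a model by truncating it at a random multiple of the rank.

**Definition 2 (Filtered model and gap).** Let $\xi$ be exponentially distributed with mean one. The *filtered model* is
$$
q^S(x)=\mathbb E_\xi\min\{q(x),\xi S(x)\}=S(x)\big(1-e^{-q(x)/S(x)}\big),
$$
with $q^S(x)=0$ when $S(x)=0$. The *gap* is the expected loss caused by truncation:
$$
\mathrm{Gap}(q\,\|\,S)=\mathbb E_{x\sim p,\,\xi}\big[L(\min\{q(x),\xi S(x)\})-L(q(x))\big]
=\mathbb E_{x\sim p,\,\xi}\big(L(\xi S(x))-L(q(x))\big)_+ .
$$

The gap is our cheap check, since it can be estimated with no validity queries. It measures whether the ensemble covers the part of $q$ that matters for the loss. The uncovered part may hold most of the mass of $q$, and the filter discards it.

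### 3.3 Main Result: Partial Validity Is Oracle-Efficiently Learnable

**Algorithm idea.** In each round we query samples from the ensemble and train a model whose importance-weighted invalidity is within budget. If that model has a small gap, we filter it and stop. Otherwise it has exposed a region that the ensemble covers poorly, and we add it to the ensemble.

Let $\gamma$ be the largest power of two that is at most $\varepsilon/64$. Let $R$ be the least positive integer with $2+\log R\le\gamma R$, so that $R=O(\log(1/\varepsilon)/\varepsilon)$. Set
$$
\zeta=\frac{\eta+\gamma\alpha}{4},\quad
J=\Big\lceil13\log\frac{8R}{\delta}\Big\rceil,\quad
\Lambda=\log\frac{16NRJ}{\delta},\quad
n=\Big\lceil\frac{\Lambda+1}{\zeta}\Big\rceil,\quad
m=\Big\lceil\frac{9\Lambda}{\gamma}\Big\rceil .
$$
Note that $\zeta\ge\Delta/512$.

> **Algorithm 1: AutoFilter**
>
> Draw a sample $\mathcal P$ of $\lceil\Lambda/\gamma^2\rceil$ points from $p$, and set $S_0=0$. For $t=1,\dots,R$:
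>
> 1. Draw fresh $x_1,\dots,x_m\sim p$ and independent exponentials $\xi_1,\dots,\xi_m$. Put $c_i=L(\xi_iS_{t-1}(x_i))$ and $\widehat{\mathrm{Gap}}_t(q)=\frac1m\sum_i(c_i-L(q(x_i)))_+$.
> 2. Set $q_t=\mathrm{Fit}(S_{t-1})$.
> 3. If $\widehat{\mathrm{Gap}}_t(q_t)\le2\gamma$, return $\mathrm{Finish}(q_t,S_{t-1})$.
> 4. Set $S_t=S_{t-1}+q_t$.
>
> If the loop ends or a subroutine fails, return the point mass at $x^\circ$.

> **Algorithm 2: Fit$(S)$, for the rank $S$ of an ensemble of $t$ models**
>
> Repeat $J$ times, independently:
>
> 1. Draw $z_1,\dots,z_{tn}$ from the mixture $S/t$ and query them. If $t=0$, this batch is empty.
> 2. Call the budget oracle with positives $\mathcal P$ and the constraint
> $$\widehat{\mathrm{Inv}}(q):=\sum_{j=1}^{tn}\frac{\mathrm{Inv}(z_j)}{nS(z_j)}\,q(z_j)\le\alpha+\frac1n .$$
>
> Among the returned models, output one with least loss on $\mathcal P$. Fail if there are none.

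For convex $L$, $\mathrm{Finish}(q,S)$ returns the completion of $f=(1-\gamma)q^S$. To sample from it, draw $x\sim q$, keep $x$ with probability $f(x)/q(x)$, and otherwise output $x^\circ$. Section 3.4 treats other losses.

**Theorem 1 (Oracle-efficient partial validity).** *For every nonincreasing loss, AutoFilter solves Problem 1 and is oracle-efficient. It uses $\widetilde O(\log N/\varepsilon^2)$ samples from $p$, $\widetilde O(1/\varepsilon)$ calls to the budget oracle, and*
$$
\widetilde O\left(\frac{\log N}{\varepsilon^2(\eta+\alpha\varepsilon)}\right)
$$
*validity queries.*

*Proof.* See Appendix B.1.

**Comparison to baseline algorithms.** Up to logarithmic factors, Theorem 1 extends the resource bounds of Proposition 1(1) to every $\alpha$. Compared with Proposition 1(2), it removes enumeration and convexity, and it improves the dependence on each of $\log N$, $\varepsilon$ and $\eta$.

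**Proof sketch for Theorem 1.** The ratios $q(z)/S(z)$ are unbounded, so $\widehat{\mathrm{Inv}}(q)$ need not be close to $\mathrm{Inv}(q)$. Three weaker facts are enough.

- Simultaneously for all models, $\widehat{\mathrm{Inv}}(q)$ bounds the invalidity of the *filtered* model up to an error $\Lambda/n$.
- The benchmark $q^\star$ is feasible with probability at least $1/13$ in each batch, however heavy the tails are. Repetition therefore finds a model with nearly optimal loss.
- The gaps of any $R$ successive ensemble members sum to at most $2+\log R$. Hence one of them is small.

### 3.4 Extension to General Losses

A nonconvex loss may jump when a probability decreases slightly, so averaging over $\xi$ can be costly. In this case Finish gives each point its own fixed multiplier, using a pairwise independent hash function. It checks the heavy points of $q$ directly, and the invalid mass on the other points concentrates. Appendix C.3 gives the procedure. The bounds of Theorem 1 include its cost.

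## 4 Query Complexity: Learning the Curriculum from Positive Examples

AutoFilter pays for new validity queries in every round. Yet all rounds except the last serve only to find a model with a large gap. With caps, the positive examples can do that job.

### 4.1 Main Result: Autocurriculum Needs Nearly the Fewest Queries

Observe that
$$
\widehat{\mathrm{Gap}}_t(q)=\frac1m\sum_i c_i-\frac1m\sum_i\min\{L(q(x_i)),c_i\}. \tag{1}
$$
One call to the oracle with caps therefore maximizes the empirical gap. Examples that the ensemble covers well tend to receive low caps, so training concentrates on the others.

> **Algorithm 3: AutoFilter.Cap**
>
> Run Algorithm 1 with steps 2 and 3 replaced as follows.
>
> 2. Let $q_t$ be the oracle's answer on $x_1,\dots,x_m$ with caps $c_1,\dots,c_m$ and no negative examples.
> 3. If $\widehat{\mathrm{Gap}}_t(q_t)\le2\gamma$, return $\mathrm{Finish}(\mathrm{Fit}(S_{t-1}),S_{t-1})$.

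**Theorem 2 (Near-optimal query complexity).** *For every nonincreasing loss, AutoFilter.Cap solves Problem 1 and is oracle-efficient. It uses $\widetilde O(\log N/\varepsilon^2)$ samples from $p$, $\widetilde O(1/\varepsilon)$ calls to the budget oracle with caps, and*
$$
\widetilde O\left(\frac{\log N}{\varepsilon(\eta+\alpha\varepsilon)}\right)
$$
*validity queries.*

*Proof.* See Appendix B.2.

Each ensemble member accounts for only $\widetilde O(\log N/\Delta)$ queries. This is the rate for *detecting* invalid mass $\Delta$, and it can be far below the rate $\alpha\log N/\Delta^2$ for *estimating* mass $\alpha$ to within $\Delta$. The remaining accuracy comes from the ensemble. Where many members overlap, their queries pool. Where few overlap, the filter removes enough mass to absorb the estimation error.

**Remark (Two-valued losses).** If $L$ takes values in $\{0,1\}$, each cap either deletes its example or has no effect. Algorithm 3 is then boosting by filtering, with an acceptance probability determined by the rank. Theorem 2 holds for these losses with the ordinary budget oracle.

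### 4.2 Lower Bound

**Theorem 3 (Query lower bound).** *Let $\varepsilon,\eta\le2^{-9}$, $\alpha\le1/4$, $\Delta>0$, $\delta=1/4$ and $N\ge1/\varepsilon$. For every $T_0$ there are a domain, a convex loss and a class of at most $N$ models such that any learner solving Problem 1 with at most $T_0$ samples makes*
$$
\Omega\left(\frac{\log N}{\varepsilon(\eta+\alpha\varepsilon)\log(1/\varepsilon)}\right)
$$
*validity queries in the worst case. This holds for $\{0,1\}$-valued invalidity, even if the learner knows the class and has unlimited computation.*

*Proof.* See Appendix B.3.

**Proof sketch.** A model chooses one of about $1/\varepsilon$ cells in each of about $\log N/\log(1/\varepsilon)$ blocks. In each block one cell is clean, and the others contain a $\Theta(\Delta)$ fraction of invalid points. A region shared by all models uses up almost all of the budget $\alpha$. Giving up part of that region costs too much loss, so the learner must find most of the clean cells. Examining a cell takes $\Omega(1/\Delta)$ queries.

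## 5 Discussion

The learner never estimates the invalidity of every model. It builds an ensemble that covers the useful part of a good model, certifies that part, and discards the rest. This makes partial validity oracle-efficient. It also shows that the worst-case query complexity stops growing once $\eta$ falls below $\alpha\varepsilon$: the exact constraint $\mathrm{Inv}(\widehat q)\le\alpha$ costs $\widetilde O(\log N/(\alpha\varepsilon^2))$ queries.

**Limitations and open directions.**

*The role of caps.* Theorems 1 and 2 differ by a factor of $1/\varepsilon$. We do not know whether an efficient algorithm without caps attains the smaller bound for every loss.

*Access to probabilities.* We evaluate $q(x)$, as does the partial-validity algorithm of Hanneke et al. Their full-validity algorithm needs only support tests. Our results do not cover models that can only be sampled.

*Specific losses and classes.* Theorem 3 is a worst-case statement, and particular losses may allow fewer queries. We have also treated only finite classes and exact optimization.

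## Appendix A: Related Work

**Learning with validity queries.** The problem is due to Hanneke et al. (2018), as is the idea of redirecting unsupported mass to a known valid point. Their full-validity algorithm alternates training and checking, then removes points that later candidates do not support. Their partial-validity algorithm uses truncated importance weights relative to the mixture of all surviving models. Rittler and Chaudhuri (2024) reduce the number of queries under further assumptions, such as realizability with log-loss or a valid region from a VC class. We know of no earlier oracle-efficient algorithm for general partial validity.

**Autocurriculum and boosting.** From Rajaraman et al. (2026), who build on boosting by filtering (Freund, 1995), we take the separation of a cheap check from expensive supervision, the selection of training data by rank, and the use of an ensemble to reach high accuracy from coarsely supervised members. In their setting the verifier is the cheap resource. Here it is the expensive one, and positive examples supply the check. Greedy construction of density ensembles also appears in Li and Barron (1999).

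**Importance weighting.** One-sided exponential bounds like Lemma 2(a) underlie implicit exploration (Neu, 2015) and logarithmic smoothing (Sakhi et al., 2024). Those methods modify the estimator. We keep the estimator linear and modify the output model. Harmonic sums like the one in Lemma 1 are common in exploration arguments; Erez et al. (2026) use one to build a low-variance sampling distribution. Handling heavy tails by taking the best of several repetitions follows Feige (2006).

## Appendix B: Proofs for Main Results

We use two known inequalities.

**Fact 1 (Feige, 2006, Theorem 1).** *If $Y_1,\dots,Y_r$ are independent and nonnegative, each with mean at most one, then $\Pr\big(\sum_jY_j<\sum_j\mathbb EY_j+1\big)\ge1/13$.*

**Fact 2 (Multiplicative Chernoff bounds).** *Let $a\ge0$ and $s>0$. Let $\widehat\mu$ be the average of at least $3(a+3s)s^{-2}\log(1/\delta')$ i.i.d. variables in $[0,1]$ with mean $\mu$. With probability at least $1-\delta'$,*
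$$
\mu\le a+s\ \Rightarrow\ \widehat\mu\le a+2s,\qquad\text{and}\qquad \mu>a+3s\ \Rightarrow\ \widehat\mu>a+2s .
$$

### B.1 Oracle-Efficient Partial Validity: Proof of Theorem 1

The proof rests on three lemmas, proved in Appendix C. The first bounds the length of the curriculum.

**Lemma 1 (Sum of gaps).** *For any distributions $q_1,\dots,q_R$, with $S_t=\sum_{s\le t}q_s$,*
$$
\sum_{t=1}^R\mathrm{Gap}(q_t\,\|\,S_{t-1})\le2+\log R .
$$

The second describes what one batch of queries certifies.

**Lemma 2 (One-sided estimates).** *Fix $S$ and consider one batch in $\mathrm{Fit}(S)$.*

*(a) With probability at least $1-Ne^{-\Lambda}$, every $q\in\mathcal Q$ satisfies $\mathrm{Inv}(q^S)\le\widehat{\mathrm{Inv}}(q)+\Lambda/n$.*

*(b) With probability at least $1/13$, $\widehat{\mathrm{Inv}}(q^\star)\le\alpha+1/n$.*

The third turns a certified pair into a sampler.

**Lemma 3 (Finishing).** *Suppose that*
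$$
\mathrm{Loss}(q)\le\mathrm{Loss}(q^\star)+2\gamma,\qquad \mathrm{Inv}(q^S)\le\alpha+\zeta,\qquad \mathrm{Gap}(q\,\|\,S)\le3\gamma. \tag{2}
$$
*Then with probability at least $1-\delta/2$, the output of $\mathrm{Finish}(q,S)$ satisfies both inequalities of Problem 1. Finish is oracle-efficient, makes no optimization calls, and uses $\widetilde O(1/\varepsilon)$ samples from $p$ and $\widetilde O(1/(\varepsilon\Delta))$ queries.*

**The good event.** Every batch is drawn after the rank it uses has been fixed, so Lemma 2 and Fact 2 apply conditionally on the past. There are at most $R$ calls to Fit. Consider the following events.

- **(E1)** For every $q\in\mathcal Q$, the average loss on $\mathcal P$ is within $\gamma$ of $\mathrm{Loss}(q)$. By Hoeffding's inequality, this fails with probability at most $2Ne^{-2\Lambda}\le\delta/8$.
- **(E2)** The conclusion of Lemma 2(a) holds in every batch. This fails with probability at most $RJNe^{-\Lambda}=\delta/16$.
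- **(E3)** In every call to Fit, $q^\star$ is feasible in at least one batch. By Lemma 2(b), this fails with probability at most $R(12/13)^J\le\delta/8$.
- **(E4)** In every round $t$ and for every $q\in\mathcal Q$,
$$
\mathrm{Gap}(q\,\|\,S_{t-1})\le\gamma\ \Rightarrow\ \widehat{\mathrm{Gap}}_t(q)\le2\gamma\ \Rightarrow\ \mathrm{Gap}(q\,\|\,S_{t-1})\le3\gamma .
$$
By Fact 2 with $a=0$ and $s=\gamma$, this fails with probability at most $RNe^{-\Lambda}\le\delta/16$.

All four hold with probability at least $1-\delta/2$. Assume that they do.

**Bound on loss and invalidity.** Let $q$ be the output of any call $\mathrm{Fit}(S)$. By (E3), it exists and its loss on $\mathcal P$ is at most that of $q^\star$. Then (E1) gives the first inequality of (2). Since $q$ is feasible for the batch that produced it, (E2) gives the second:
$$
\mathrm{Inv}(q^S)\le\alpha+(1+\Lambda)/n\le\alpha+\zeta .
$$

If the test in step 3 failed in all $R$ rounds, then (E4) would give
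$$
\sum_{t=1}^R\mathrm{Gap}(q_t\,\|\,S_{t-1})>\gamma R\ge2+\log R,
$$
contradicting Lemma 1. So the test succeeds in some round $t$, and (E4) gives the third inequality of (2) for $(q_t,S_{t-1})$. By Lemma 3, the algorithm succeeds with overall probability at least $1-\delta$.

**Bound on resources.** Outside Finish, the algorithm uses:

- at most $|\mathcal P|+Rm=\widetilde O(\log N/\varepsilon^2)$ samples from $p$;
- at most $RJ=\widetilde O(1/\varepsilon)$ oracle calls;
- at most $R^2Jn=\widetilde O(\log N/(\varepsilon^2\Delta))$ validity queries.

Evaluating a rank takes at most $R$ evaluations of returned models, so the algorithm is oracle-efficient. Adding the costs in Lemma 3 completes the proof. ∎

### B.2 Near-Optimal Query Complexity: Proof of Theorem 2

The events (E1)–(E4) and their probability bounds are unchanged. Lemma 1 applies to any sequence of models, so the test again succeeds in some round $t$.

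By (1), $q_t$ maximizes $\widehat{\mathrm{Gap}}_t$ over $\mathcal Q$. Hence every $q\in\mathcal Q$ has empirical gap at most $2\gamma$, and by (E4) it has $\mathrm{Gap}(q\,\|\,S_{t-1})\le3\gamma$. This applies in particular to $q=\mathrm{Fit}(S_{t-1})$, which satisfies the other two inequalities of (2) as in Appendix B.1. Lemma 3 gives correctness.

Fit is now called once. Outside Finish there are at most $R+J$ oracle calls and at most $JRn=\widetilde O(\log N/(\varepsilon\Delta))$ queries. The remaining bounds are as before. ∎

### B.3 Query Lower Bound: Proof of Theorem 3

**Paired instances.** Both lower bounds use the following family, indexed by a large integer $H$. The domain consists of $x^\circ$ and $O(H)$ pairs of points. The loss is the convex function $L(u)=(1-u/\tau)_+$, where $\tau=O(1/H)$.

In each pair $y$, one point is *marked* uniformly at random, and the pair is *flagged* with probability $r_y$. All these choices are independent. The invalid points are the unmarked points of flagged pairs. The distribution $p$ picks pair $y$ with a fixed probability $\pi_y=O(1/H)$ and outputs its marked point.

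For an output $\widehat q$, let $u_y$ be the average of $\min\{\widehat q(x)/\tau,1\}$ over the two points of $y$. Below, $o(1)$ refers to $H\to\infty$ with all other parameters fixed.

**Lemma 4 (Unseen pairs).** *Suppose the learner obtains information about marks and flags only through a bounded number of samples and queries. Then, with probability $1-o(1)$ and uniformly over such learners,*
$$
\mathrm{Loss}(\widehat q)=1-\sum_y\pi_yu_y+o(1),\qquad \mathrm{Inv}(\widehat q)\ge\tau\sum_yr_yu_y-o(1).
$$

The proof is in Appendix C.4.

**The instance.** Set
$$
k=\lfloor1/(16\varepsilon)\rfloor\ge32,\qquad D=\lfloor\log N/\log k\rfloor\ge1,\qquad \kappa=256\Delta<1 .
$$
There is a shared cell $C_0$ of $DH$ pairs. For each block $i\in[D]$ and each $a\in[k]$, there is a cell $C_{i,a}$ of $H$ pairs. Put $\tau=1/(4DH)$.

For $\sigma\in[k]^D$, let $q_\sigma$ put mass $\tau$ on every point of $C_0\cup\bigcup_iC_{i,\sigma_i}$. These $k^D\le N$ distributions form $\mathcal Q$. The weights $\pi_y$ spread mass $1/2$ uniformly over $C_0$ and mass $1/2$ uniformly over the other pairs. Every model then has loss $1/2-1/(2k)$.

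Draw $\sigma$ uniformly. The flag probability is $4(1-\varepsilon)\alpha$ in $C_0$, zero in each $C_{i,\sigma_i}$, and $\kappa$ elsewhere. The invalidity of $q_\sigma$ is zero if $\alpha=0$, and otherwise converges in probability to $(1-\varepsilon)\alpha<\alpha$. So the promise of Problem 1 holds with probability $1-o(1)$.

Suppose that a learner solves the problem with at most $T_0$ samples and fewer than $Dk/(128\kappa)$ queries. We derive a contradiction for large $H$.

**Success reveals most of $\sigma$.** Let $\bar u_0$ and $\bar u_{i,a}$ be the averages of $u_y$ over the corresponding cells. Define
$$
\theta=1-\bar u_0,\qquad A=\frac1D\sum_i\bar u_{i,\sigma_i},\qquad B=\frac1D\sum_i\sum_{a\ne\sigma_i}\bar u_{i,a}.
$$
Apply Lemma 4 conditionally on $\sigma$. With probability $3/4-o(1)$,
$$
\frac\theta2+\frac{1-A-B}{2k}\le\varepsilon+o(1),\qquad
(1-\varepsilon)\alpha(1-\theta)+\frac{\kappa B}4\le\alpha+\eta+o(1).
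$$
Since $2k\varepsilon\le1/8$, the first inequality gives
$$
A+B\ge7/8+k\theta-o(1).
$$
The second gives $64\Delta B\le\Delta+\alpha\theta+o(1)$. Since $\alpha\le\Delta/\varepsilon\le32k\Delta$, we obtain
$$
2B\le1/32+k\theta+o(1).
$$
Subtracting shows that $A-B\ge3/4$ for large $H$.

Let $\widehat\sigma_i$ maximize $\bar u_{i,a}$ over $a$. Block $i$ contributes at most $1/D$ to $A-B$, and at most zero if $\widehat\sigma_i\ne\sigma_i$. Hence, for large $H$,
$$
\frac1D\sum_i\Pr(\widehat\sigma_i=\sigma_i)\ge\frac34\Big(\frac34-o(1)\Big)\ge\frac12 . \tag{3}
$$

**Finding a clean cell is expensive.** We may let a query reveal both the mark and the flag of its pair. Marks and samples are independent of $\sigma$ and the flags. Given $\sigma$, the flags within a cell are i.i.d., so we may generate them as a stream, with the next entry assigned to each newly queried pair.

Let $s=\lfloor1/(2\kappa)\rfloor$. Call a cell *opened* once more than $s$ of its entries have been read. Opening a cell costs at least $1/(2\kappa)$ queries.

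Fix a block $i$. Let $W$ be the set of $a$ for which the first $s$ entries of $C_{i,a}$ are zero. It contains $\sigma_i$, and it contains each other index independently with probability $(1-\kappa)^s\ge1/2$. The inequality $\mathbb E[1/(1+\mathrm{Bin}(k-1,r))]\le1/(kr)$ gives $\mathbb E[1/|W|]\le2/k$.

For every cell of this block, draw an independent Bernoulli$(\kappa)$ *reference tail* for the entries after the first $s$. The true streams use these tails, except that $C_{i,\sigma_i}$ uses zeros. Condition on:

- the learner's randomness, the marks and the samples;
- all streams outside block $i$;
- the first $s$ entries and the reference tail of each cell in block $i$.

Under this conditioning, $\sigma_i$ is uniform on $W$. The run of the learner that uses the reference tail in every cell is fixed, and the true run agrees with it until $C_{i,\sigma_i}$ is opened.

Suppose the true run opens at most $k/16$ cells of block $i$ and has $\widehat\sigma_i=\sigma_i$. If it opens $C_{i,\sigma_i}$, that cell is among the first $\lfloor k/16\rfloor$ cells of the block opened by the reference run. If it does not, then $\sigma_i$ is the guess of the reference run. This leaves at most $k/16+1$ values for $\sigma_i$. The event therefore has probability at most
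$$
(k/16+1)\cdot 2/k\le3/16.
$$

By (3), the expected number of blocks with more than $k/16$ opened cells is at least $D/4$. The expected number of queries is then at least
$$
\frac D4\cdot\frac k{16}\cdot\frac1{2\kappa}=\frac{Dk}{128\kappa},
$$
a contradiction. Finally, $Dk/\kappa=\Omega\big(\log N/(\varepsilon\Delta\log(1/\varepsilon))\big)$. ∎

### B.4 The Zero-Budget Oracle: Proof of Proposition 2

Take a paired instance with $H$ pairs, $\pi_y=1/H$, $r_y=1$ and $\tau=1/(2H)$. Let $q_0$ be uniform on the $2H$ paired points, and let $q_1=(1-\alpha)p+\alpha q_0$. Then $\mathrm{Loss}(q_1)=0$ and $\mathrm{Inv}(q_1)=\alpha/2$.

The two models have the same support, so a zero-budget constraint admits both or neither. Also $L(q_0(x))\le L(q_1(x))$ at every point. The oracle for $\{q_0,q_1\}$ can thus answer every feasible call with $q_0$, which reveals nothing about the marks.

Let $\bar u$ be the average of the $u_y$. By Lemma 4, with probability $1-o(1)$,
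$$
\mathrm{Loss}(\widehat q)=1-\bar u+o(1),\qquad \mathrm{Inv}(\widehat q)\ge\bar u/2-o(1).
$$
Loss at most $1/8$ then forces invalidity at least $7/16-o(1)$, which exceeds $\alpha+\eta$ for large $H$. ∎

## Appendix C: Proofs for Supporting Lemmas

### C.1 Proof of Lemma 1

For every $x$,
$$
\big(L(\xi S_{t-1}(x))-L(q_t(x))\big)_+=\int_0^1\mathbb I\big(L(q_t(x))\le v<L(\xi S_{t-1}(x))\big)\,dv .
$$
Fix $x$ and $v$, and let $I=\{u\ge0:L(u)\le v\}$. After integrating over $v$ and $x\sim p$, it suffices to have shown that
$$
\sum_{t:\,q_t(x)\in I}\Pr_\xi\big(\xi S_{t-1}(x)\notin I\big)\le2+\log R .
$$
The set $I$ is closed upward. If it is empty or contains zero, the sum vanishes. Otherwise let $u_0=\inf I$.

The first term of the sum is at most one. Consider the $j$-th term, for $j\ge2$. There are $j-1$ earlier models whose mass at $x$ lies in $I$, so $S_{t-1}(x)>0$ and $S_{t-1}(x)\ge(j-1)u_0$. The term is therefore at most
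$$
\Pr\big(\xi\le u_0/S_{t-1}(x)\big)\le u_0/S_{t-1}(x)\le1/(j-1).
$$
The total is at most $1+\sum_{j=1}^{R-1}1/j\le2+\log R$. ∎

### C.2 Proof of Lemma 2

If the ensemble is empty, then $q^S=0$ and $\widehat{\mathrm{Inv}}=0$, and both claims hold. Otherwise let it have $t\ge1$ members. Fix $q$ and put $Y_j=\mathrm{Inv}(z_j)q(z_j)/S(z_j)$, so that $n\widehat{\mathrm{Inv}}(q)=\sum_{j=1}^{tn}Y_j$.

**(a)** By concavity, $1-e^{-cy}\ge c(1-e^{-y})$ for $c\in[0,1]$ and $y\ge0$. Hence
$$
\mathbb E\,e^{-Y_j}\le1-\sum_{x:\,S(x)>0}\frac{S(x)}t\,\mathrm{Inv}(x)\big(1-e^{-q(x)/S(x)}\big)=1-\frac{\mathrm{Inv}(q^S)}t .
$$
By independence,
$$
\mathbb E\exp\big(n\,\mathrm{Inv}(q^S)-n\widehat{\mathrm{Inv}}(q)\big)\le1.
$$
Markov's inequality bounds the failure probability for this $q$ by $e^{-\Lambda}$. A union bound over $\mathcal Q$ proves the claim.

**(b)** For $q=q^\star$, we have $\mathbb EY_j\le\mathrm{Inv}(q^\star)/t\le1$ and $\sum_j\mathbb EY_j\le n\alpha$. Apply Fact 1. ∎

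### C.3 Proof of Lemma 3

Put $a=(1-\gamma)(\alpha+\zeta)$. The definition of $\zeta$ gives
$$
a+3\zeta\le\alpha-\gamma\alpha+4\zeta=\alpha+\eta,\qquad a\le\alpha+\zeta\le5\zeta/\gamma . \tag{4}
$$

**Convex losses.** Here $f=(1-\gamma)q^S$, so $\mathrm{Inv}(f)\le a\le\alpha+\eta$. Convexity gives $L((1-\gamma)u)\le L(u)+\gamma$. Jensen's inequality gives $\mathrm{Loss}(q^S)\le\mathrm{Loss}(q)+\mathrm{Gap}(q\,\|\,S)$. With (2), these imply $\mathrm{Loss}(f)\le\mathrm{Loss}(q^\star)+6\gamma$, which is enough.

**General losses.** Finish has three steps.

*Step 1: Remove heavy invalid points.* Let $\omega=\gamma\zeta/20$, and call $x$ *heavy* if $q(x)\ge\omega$. There are at most $1/\omega$ heavy points. A sample of $\lceil\omega^{-1}\log(8/(\omega\delta))\rceil$ draws from $q$ contains all of them, except with probability $\delta/8$. Assume that it does.

Query each heavy point once. Let $q'$ equal $q$, except that it is zero at heavy points with positive invalidity. Then $q'=q$ on the support of $p$, and $q'(x)\mathrm{Inv}(x)\le\omega$ everywhere.

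*Step 2: Generate a candidate.* Since $1/\gamma$ is a power of two, a random affine map over $\mathbb F_2$ assigns to each $x$ a uniform pair $(h_x,h'_x)\in\{0,\dots,1/\gamma-1\}^2$, pairwise independently across points. Define
$$
\xi_x=\mathbb I(h'_x\ne0)\,\log\frac1{1-\gamma h_x},\qquad f(x)=\min\{q'(x),\xi_xS(x)\}.
$$
Let $G=\mathrm{Loss}(f)-\mathrm{Loss}(q)\ge0$. We claim that, with probability at least $1/2$,
$$
\mathrm{Inv}(f)\le a+\zeta\qquad\text{and}\qquad G\le20\gamma . \tag{5}
$$

If $U$ is uniform on $[0,1)$, then $\log(1/(1-U))$ is exponential with mean one. The variable $\gamma h_x$ has the law of $U$ rounded down to a multiple of $\gamma$. Since $h'_x$ is independent of $h_x$, it follows that $\mathbb Ef(x)\le(1-\gamma)q^S(x)$. Hence $\mathbb E\,\mathrm{Inv}(f)\le a$.

The terms $f(x)\mathrm{Inv}(x)$ are pairwise independent and lie in $[0,\omega]$. By (4), their sum has variance at most $\omega a\le\zeta^2/4$. By Chebyshev's inequality, the first part of (5) fails with probability at most $1/4$.

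For $x$ in the support of $p$, let $\phi_x(u)=(L(uS(x))-L(q(x)))_+$, so that $G=\mathbb E_{x\sim p}\phi_x(\xi_x)$. The function $U\mapsto\phi_x(\log(1/(1-U)))$ is nonincreasing with values in $[0,1]$. Its left Riemann sum with mesh $\gamma$ therefore exceeds its integral by at most $\gamma$. The event $h'_x=0$ adds at most another $\gamma$. Thus
$$
\mathbb EG\le\mathrm{Gap}(q\,\|\,S)+2\gamma\le5\gamma.
$$
By Markov's inequality, the second part of (5) fails with probability at most $1/4$. This proves the claim.

*Step 3: Test candidates.* Generate $K=\lceil\log_2(4/\delta)\rceil$ independent candidates. Except with probability $\delta/4$, at least one satisfies (5). Apply two tests to each, with sample sizes given by Fact 2 for $\delta'=\delta/(16K)$.

- Average $L(f(x))-L(q(x))\in[0,1]$ over fresh samples from $p$, using Fact 2 with parameters $(0,20\gamma)$. Require an average of at most $40\gamma$.
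- Average $\mathrm{Inv}(x)$ over samples from the completion of $f$, using Fact 2 with parameters $(a,\zeta)$. Require an average of at most $a+2\zeta$.

Return the completion of the first candidate that passes both tests, and fail if none does.

Except with probability $\delta/8$, the conclusion of Fact 2 holds for all $2K$ tests. In that case every candidate satisfying (5) passes. Every candidate that passes has
$$
\mathrm{Loss}(f)\le\mathrm{Loss}(q)+60\gamma\le\mathrm{Loss}(q^\star)+\varepsilon,\qquad \mathrm{Inv}(f)\le a+3\zeta\le\alpha+\eta .
$$
The total failure probability is at most $\delta/8+\delta/4+\delta/8=\delta/2$.

Step 1 makes at most $20/(\gamma\zeta)$ queries. By (4), Step 3 makes $\widetilde O(1/(\gamma\zeta))$ queries and draws $\widetilde O(1/\gamma)$ samples from $p$. The output is described by $q$, the ensemble, the removed points and one affine map. Since $f\le q$, its completion can be sampled with one draw from $q$ and one evaluation of $f$. ∎

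### C.4 Proof of Lemma 4

Let $u(x)=\min\{\widehat q(x)/\tau,1\}$. Then
$$
\mathrm{Loss}(\widehat q)=1-\sum_y\pi_y\,u(\text{marked point of }y),\qquad \mathrm{Inv}(\widehat q)\ge\tau\sum_xu(x)\mathrm{Inv}(x).
$$
In both sums, each pair contributes a term of size $O(1/H)$.

Condition on the learner's randomness and transcript, which fixes $u$. The pairs touched by a sample or a query are bounded in number, so they contribute $O(1/H)$ in total. A sample selects its pair independently of the marks and flags. The untouched pairs therefore keep their independent prior distributions.

An untouched pair $y$ contributes $\pi_yu_y$ in expectation to the first sum, and $\tau r_yu_y$ to the second. Each sum has conditional variance $O(H)\cdot O(1/H^2)=O(1/H)$. Chebyshev's inequality with deviation $H^{-1/4}$ proves both statements. ∎
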